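# Approximating Ordering Problems within $O(\sqrt{\log h})$ on Graphs with No $K_h$ Minor

Claude

*Autonomous unpublished manuscript*

**Keywords:** Approximation algorithms, ordering problems, linear arrangement, excluded minors, sparsest cut.

## Abstract

We give randomized polynomial time $O(\sqrt{\log h})$-approximation algorithms for minimum linear arrangement, minimum containing interval graph, and minimum storage-time product, on inputs whose underlying undirected graph has no $K_h$ minor ($h\ge3$). The polynomial does not depend on $h$. In the storage-time product we allow arbitrary execution times and charge storage from the middle of the producing task to the middle of the consuming task. For unit times this is the usual objective.

For fixed $h$ the ratio is a constant, which improves the $O(\log\log n)$ bound of Rao and Richa for the first two problems. On arbitrary $n$-node graphs it is $O(\sqrt{\log n})$. This matches the recent bound for linear arrangement and improves the $O(\sqrt{\log n}\log\log n)$ bounds for the other two problems.

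We reduce a directed arrangement problem, which contains all three, to directed sparsest cut with a constant factor loss. We then round the semidefinite relaxation of directed sparsest cut within $O(\sqrt{\log h})$ when $K_h$ is excluded.

## 1 Introduction

We study three NP-hard ordering problems: minimum linear arrangement, minimum containing interval graph, and minimum storage-time product. The first asks us to place the nodes of an edge-weighted graph at the points $1,\dots,n$ so as to minimize the weighted sum of the edge lengths. All three are defined in Section 2.

Rao and Richa [18] approximated the three problems within $O(\log n)$, and the first two within $O(\log\log n)$ when a fixed minor is excluded. We replace both bounds by one that depends only on the excluded minor.

**Theorem 1.1** *Each of the three problems, as defined in Section 2, has a randomized polynomial time algorithm with the following guarantee. For every $h\ge3$, if the underlying undirected graph has no $K_h$ minor, then with probability at least $2/3$ the solution costs $O(\sqrt{\log h})$ times the optimum. The hidden constant and the polynomial are absolute, and the algorithm is not given $h$.*

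Every graph excludes $K_{n+1}$, so the ratio is always $O(\sqrt{\log n})$. It is asymptotically smaller whenever $h=n^{o(1)}$. The best published bounds that we know are as follows.

| Problem | All graphs | Fixed excluded minor |
|---|---|---|
| Linear arrangement | $O(\sqrt{\log n})$ [9] | $O(\log\log n)$ [18] |
| Containing interval graph | $O(\sqrt{\log n}\log\log n)$ [5] | $O(\log\log n)$ [18] |
| Storage-time product | $O(\sqrt{\log n}\log\log n)$ [5] | same as for all graphs |

The report version of [18] writes the storage-time product with only the tasks strictly between producer and consumer counted. We call this the *open* objective. It can be zero on a connected graph, and Theorem 1.1 does not cover it. For it we prove a bound in terms of $n$ only, by adapting the method of [9].

**Theorem 1.2** *The open storage-time product with arbitrary execution times has a randomized polynomial time $O(\sqrt{\log n})$-approximation algorithm.*

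### 1.1 Previous Work

The balanced cuts of Leighton and Rao [16] led to $O(\log^2n)$ ratios for these problems; see Ravi, Agrawal, and Klein [19]. Even, Naor, Rao, and Schieber [7] obtained $O(\log n\log\log n)$ with spreading metrics, and Rao and Richa removed the second factor. Charikar, Hajiaghayi, Karloff, and Rao [5] combined the Rao–Richa recursion with the theorem of Arora, Rao, and Vazirani [2] to obtain $O(\sqrt{\log n}\log\log n)$. Feige and Lee [8] did so independently for linear arrangement.

Janfaza and Qaempanah [9] recently reached $O(\sqrt{\log n})$ for linear arrangement. They solve a cut problem on pairs of nodes, and that construction does not preserve excluded minors.

For undirected uniform sparsest cut, Klein, Plotkin, and Rao [10] obtained a constant ratio when a fixed minor is excluded. The decomposition of Conroy and Filtser [6] makes this ratio $O(\log h)$. Lee and Sidiropoulos [15] obtained $O(\sqrt{\log g})$ for graphs of genus $g$. For directed sparsest cut in general graphs, Agarwal, Charikar, Makarychev, and Makarychev [1] obtained $O(\sqrt{\log n})$. We use their relaxation.

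### 1.2 Sparse cuts, flows, and consumptive recursions

We keep the accounting principle of Rao and Richa: a recursive step may incur cost only if it lowers a cost estimate in proportion. Our estimate is the true optimum of an auxiliary network, which the algorithm never computes. Charikar and Chatziafratis [4] similarly charge recursive cuts to an optimal solution in hierarchical clustering.

Suppose we cut a network into pieces. If the optimal ordering interleaves the pieces, separating them already lowers the estimate. If it does not, we find a flow that crosses many pieces in the direction of the optimal ordering. We pay for this flow once and pass to the residual network, which lowers the estimate. We do not know the right flow, but five candidates per piece suffice. When a candidate cannot be routed we obtain a better cut, as in flow-based cut improvement [12].

To find the cuts, we use the observation of Biswal, Lee, and Rao [3] that random paths which rarely meet yield a clique minor. This observation also drives recent separator algorithms [11, 13]. We repeatedly route short paths around the congested balls of the semidefinite solution. In a graph with no $K_h$ minor this process must fail. When it fails, either we have a sparse cut, or a constant fraction of the nodes lies near $h^{O(1)}$ points. In the latter case we apply [2] to those points.

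### 1.3 Overview

Section 2 defines the problems, and Section 3 the cost estimate. Section 4 gives the reduction to sparsest cut. Section 5 finds sparse cuts and proves Theorem 1.1. Section 6 proves Theorem 1.2. We make no attempt to optimize constants.

## 2 The Problems

A *network* $H$ has an integer *size* $p(v)\ge0$ at each node, and a rational *capacity* $c(u,v)\ge0$ on each ordered pair of distinct nodes. Pairs of positive capacity are *arcs*. An ordering $\sigma$ lays out the nodes as consecutive intervals of lengths $p(v)$, starting at $0$. With $x(v)$ the midpoint of the interval of $v$, put
$$\mathrm{cost}_H(\sigma)=\sum_{u,v}c(u,v)\max\{x(v)-x(u),0\},$$
and let $\mathrm{opt}(H)$ be the minimum cost. We reduce each of the three problems to minimizing this cost in a network $D$.

### 2.1 Minimum Linear Arrangement

Given an undirected graph $G$ with edge weights $w\ge0$, we seek a bijection $\sigma:V\to\{1,\dots,n\}$ minimizing $\sum_{uv\in E}w(uv)|\sigma(u)-\sigma(v)|$. The network $D$ has unit sizes and two opposite arcs of capacity $w(uv)$ for each edge.

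### 2.2 Minimum Storage-Time Product

We are given a directed acyclic graph $G$, arc weights $w\ge0$, and positive integer execution times $p$, written in binary. We seek a topological ordering minimizing $\sum_{(u,v)\in E}w(u,v)(x(v)-x(u))$. For unit times, $x(v)-x(u)=\sigma(v)-\sigma(u)$. Counting both end tasks in full would change the objective by a factor of at most two.

To obtain $D$, add the reverse of each arc with capacity $w(E)p(V)+1$. Topological orderings keep their cost, and every other ordering costs more than all of them. If the computed ordering is not topological, we replace it by any topological one.

### 2.3 Minimum Containing Interval Graph

Given an undirected graph $G$, we seek an interval supergraph on the same nodes with the fewest edges in total. We may assume that no node is isolated. Let $N[u]$ be the closed neighborhood of $u$. An ordering $\sigma$ gives the intervals $[\sigma(u),\max_{v\in N[u]}\sigma(v)]$. Their intersection graph contains $G$, and its number of edges is
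$$\sum_u\Big(\max_{v\in N[u]}\sigma(v)-\sigma(u)\Big).\tag{1}$$
Ordering the intervals of an optimal solution by left endpoint shows that the minimum of (1) is the optimum; see [17, 19].

For each $u$, the network $D$ has a node $u^-$ of size $1$ and a node $u^+$ of size $0$. It has unit capacity arcs $(u^-,u^+)$, and $(u^+,v^-)$ for all $v\in N[u]$. By the triangle inequality, any ordering of $D$ costs at least the value of (1) for the induced ordering of the nodes $u^-$. Conversely, placing each $u^+$ right after the last $v^-$ with $v\in N[u]$ costs (1) plus $n/2$. The optimum is at least $n/2$, so the reduction loses a factor of at most two.

## 3 The Cost Estimate

**Cuts.** Let $\delta_H(X)$ be the capacity leaving $X$, and let $H[X]$ be the subnetwork induced by $X$. When $X$ and its complement $\bar X$ have positive size, the *sparsity* of $X$ is $\delta_H(X)/\min\{p(X),p(\bar X)\}$. For $\alpha\ge1$, an *$\alpha$-oracle* returns a cut whose sparsity is within a factor $\alpha$ of the minimum.

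For an ordering $\sigma$, let $P(t)=\{v:x(v)<t\}$. Then $\mathrm{cost}_H(\sigma)=\int\delta_H(P(t))\,dt$. Restricting an ordering never lengthens an arc, so for disjoint sets $X_i$,
$$\sum_i\mathrm{opt}(H[X_i])\le\mathrm{opt}(H).\tag{2}$$

**Partitions.** All partitions are ordered. An arc is *forward* in $(Q_1,\dots,Q_k)$ if it goes from one part to a later part. The *weight* of the partition is the total capacity of its forward arcs. With $b_j=\delta_H(Q_1\cup\dots\cup Q_j)$, its *span* is $\sum_jp(Q_j)(b_{j-1}+b_j)$. Two facts follow from the definition.

- If an ordering lists the parts one after another, the arcs between parts cost at most the span.
- A forward arc of capacity $c$, whose ends lie in a run of consecutive parts of total size $s$, adds at most $2cs$ to the span.

To *refine* $\mathcal P$ by $\mathcal P'$, replace each part by its nonempty intersections with the parts of $\mathcal P'$, in order. Every forward arc of the result is forward in $\mathcal P$ or in $\mathcal P'$.

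**Flows.** A *flow* is any function $\psi$ with $0\le\psi\le c$. Its *net outflow* $y(v)$ is the outflow minus the inflow at $v$, and its *value* is $\sum_v\max\{y(v),0\}$. Given $y$ of total zero, a maximum flow computation finds either such a flow or a set $X$ with $\delta_H(X)<y(X)$.

Let $H_\psi$ be the residual network of $\psi/2$. It has the nonnegative capacities $c(u,v)-\psi(u,v)/2+\psi(v,u)/2$, and
$$\delta_{H_\psi}(X)=\delta_H(X)-y(X)/2.\tag{3}$$

**Subproblems.** From now on, $w$ denotes the capacities of the input network $D$. A *subproblem* $(I,\varphi)$ is a node set $I$ with a flow $\varphi$ in $D[I]$, which we regard as already paid for. For an ordering $\sigma$ of $I$ and $k\in\{1,3\}$, define
$$C_k(I,\varphi,\sigma)=k\,\mathrm{cost}_{D[I]}(\sigma)-\sum_{u,v\in I}\varphi(u,v)\,(x(v)-x(u)).$$
This is the cost of $\sigma$ under the capacities $kw(u,v)-\varphi(u,v)+\varphi(v,u)$. It depends on $\varphi$ only through its net outflows. Let $H(I,\varphi)$ be the network with these capacities for $k=3$.

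The objective of the subproblem is $C_1$, and its *cost estimate* is $\mathrm{opt}(H(I,\varphi))$. The factor $3$ keeps the original arcs from being saturated, which we need for interval graphs.

The recursion temporarily produces functions $\varphi$ with $0\le\varphi\le2w$, for which we use the same notation. The next lemma repairs them at no cost.

**Lemma 3.1** *Given $0\le\varphi\le2w$ on $D[Q]$, we can compute in polynomial time a partition $(I_1,\dots,I_l)$ of $Q$ and subproblems $(I_j,\varphi_j)$ with*
$$\sum_j\mathrm{opt}(H(I_j,\varphi_j))\le\mathrm{opt}(H(Q,\varphi)).$$
*Moreover, $C_1(Q,\varphi,\sigma)\le\sum_jC_1(I_j,\varphi_j,\sigma_j)$ whenever $\sigma$ is the concatenation of orderings $\sigma_j$ of the $I_j$.*

**Proof:** Among functions $0\le\varphi'\le2w$ with the net outflows of $\varphi$, choose one minimizing $\sum\max\{\varphi'-w,0\}$. This is a minimum cost flow problem. Form an auxiliary digraph with an arc $u\to v$ when $\varphi'(u,v)<w(u,v)$, and an arc $v\to u$ when $\varphi'(u,v)>0$.

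If $\varphi'(u,v)>w(u,v)$, then $u$ and $v$ lie in different strong components. Otherwise, pushing flow around a cycle through $v\to u$ would lower the objective. Let the $I_j$ be the strong components, ordered so that no auxiliary arc is forward. Let $\varphi_j$ be the restriction of $\varphi'$ to $I_j$. Then $\varphi_j\le w$.

The first claim follows from (2). For the second, a forward arc of $D$ has $\varphi'\ge w$, and an arc of $D$ to an earlier part has $\varphi'=0$. Neither contributes a positive amount to $C_1(Q,\varphi',\sigma)$. ■

## 4 The Algorithm

Fix a subproblem $(I,\varphi)$ with at least two nodes and positive size, and write $H=H(I,\varphi)$. We assume an $\alpha$-oracle for the induced subnetworks of $H$. The number $\alpha$ appears only in the analysis. Let $C=2^{30}$.

### 4.1 Examining one set

The following procedure receives a set $U\subseteq I$ of positive size, a number $\Lambda>0$, and a partition $\mathcal A$ of $U$. This partition has weight at most $\Lambda$, and its parts have size at most $p(U)/256$. In this subsection we work in $H[U]$ and scale the sizes so that $p(U)=1$. Put $r=\Lambda/C$.

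1. Call the oracle on $H[U]$. If its cut has sparsity less than $r$, return that cut.
2. Start from $\mathcal A$. While the oracle finds, for some part $Q$, a cut $X$ of $H[Q]$ with sparsity less than $r/\sqrt{p(Q)}$, replace $Q$ by $(X,Q\setminus X)$. Call the resulting partition $\mathcal Q$ and its parts *pieces*.
3. Let $A$ be a union of initial parts of $\mathcal A$ with $1/3\le p(A)\le2/3$. Take a polynomial size sample space of $4$-wise independent uniform signs $\xi_Q$, one sign per piece. Each sample point defines the set $\bigcup\{Q:\xi_Q=1\}$. Let $S$ range over these sets, the set $A$, and all their complements. For each $S$, look for a flow with net outflow
$$y_S(v)=r\,p(v)\,(\mathbf 1_S(v)-p(S)).$$
If one does not exist, return a set $X$ with $\delta(X)<y_S(X)$.

Since $|y_S(v)|\le rp(v)$ and $y_S(U)=0$, a cut returned in step 3 also has sparsity less than $r$.

If no cut is returned, we draw one random sample point, with set $S$. Each piece then has five *options*: the zero flow and the flows for $A,\bar A,S,\bar S$. Each has value at most $\Lambda$. To control the running time we make one exception. If a piece $Q^*$ contains more than half of the nodes of $I$, its only option is the zero flow. If there is no such piece, let $Q^*=\emptyset$.

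**Lemma 4.1** *If no cut is returned, then $\mathcal Q$ has span $O(\Lambda p(U))$, and*
$$\mathbf E\sum_{Q\in\mathcal Q}\min_\psi\mathrm{opt}(H_\psi[Q])\le\mathrm{opt}(H[U])-\Omega(\Lambda p(U)/\alpha),$$
*where $\psi$ ranges over the options of $Q$.*

**Proof:** The forward arcs of $\mathcal A$ add at most $2\Lambda$ to the span. A split of $Q$ whose smaller side has size $a$ adds at most $2ra\sqrt{p(Q)}$. Charge this to the smaller side. The part containing a node at least halves in size each time the node is charged, so the total is at most $2r\sum_{j\ge0}2^{-j/2}=O(\Lambda)$.

Let $\lambda=r/\alpha$. By steps 1 and 2, all cuts of $H[U]$ have sparsity at least $\lambda$, and all cuts of a piece $Q$ have sparsity at least $\lambda/\sqrt{p(Q)}$.

Fix an optimal ordering of $H[U]$, and identify each node set with the union of its intervals in $[0,1]$. We ignore the finitely many endpoints and midpoints of these intervals. Sums over pieces omit those of size zero.

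*Two ways to gain.* Let $\gamma(t)$ be the capacity of the arcs that leave $P(t)$ and do not lie inside the piece containing $t$. Put $\Gamma=\int_0^1\gamma$. Restricting the ordering to the pieces lowers its cost by exactly $\Gamma$. So the zero options prove the lemma unless
$$\Gamma\le10^{-4}\lambda,$$
which we now assume.

For a union of pieces $S$, define
$$Y_S(t)=r\big(|S\cap[0,t]|-p(S)t\big).$$
This function is $r$-Lipschitz, and $Y_{\bar S}=-Y_S$. Over the interval of any node, $Y_S(t)$ and $y_S(P(t))$ have the same integral. By (3), the flow $\psi$ for $S$ therefore satisfies
$$\mathrm{opt}(H_\psi[Q])\le\int_Q\delta(P(t))\,dt-\frac12\int_QY_S.$$
Both signs are available to every piece other than $Q^*$. Hence it suffices to prove
$$\sum_{Q\ne Q^*}\Big|\int_QY_S\Big|=\Omega(\lambda),\tag{4}$$
either for $S=A$ or in expectation for the random $S$.

*The pieces are concentrated.* Let $m_Q$ be a median of the set $Q$, and let $e_Q=\int_Q|t-m_Q|\,dt$. Define
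$$\mu_Q(t)=\min\{|Q\cap[0,t]|,\ |Q\cap[t,1]|\}.$$
Then $\int_0^1\mu_Q=e_Q$ and $\int_Q\mu_Q=p(Q)^2/4$. For $t\notin Q$, the arcs inside $Q$ contribute at least $\lambda\mu_Q(t)/\sqrt{p(Q)}$ to $\gamma(t)$. Thus
$$\Gamma\ge\lambda\sum_Q\frac{e_Q-p(Q)^2/4}{\sqrt{p(Q)}},$$
and all terms are nonnegative. For every $\tau>0$ it follows that
$$\sum_{Q:\,p(Q)\le\tau}e_Q\le10^{-4}\sqrt\tau+\tau/4.\tag{5}$$
Taking $\tau=1/256$ gives $\sum_Qe_Q\le0.001$. Also, for every $L$-Lipschitz function $F$, comparison with $F(m_Q)$ gives
$$\Big|\int_QF\Big|\ge\int_Q|F|-2Le_Q.\tag{6}$$

Now set $\theta=1/(2000C)$ and $\tau=(\theta/\alpha)^2$. Call a piece *large* if its size exceeds $\tau$, and *small* otherwise.

*Case 1: the large pieces have total size at least $1/2$.* Let $a_Q$ be the integral of $Y_Q$ over $[0,1]\setminus Q^*$. We have $\int_0^1Y_Q=r\int_Q(\frac12-t)\,dt$, and $|Y_Q|\le rp(Q)$. The integral of $|\frac12-t|$ over any set of measure at least $1/2$ is at least $1/16$. By (6),
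$$\sum_{Q\text{ large}}|a_Q|\ge r\Big(\frac1{16}-0.002-\frac1{256}\Big)\ge\frac r{20}.$$
There are at most $1/\tau$ large pieces, so $(\sum_Qa_Q^2)^{1/2}\ge r\sqrt\tau/20=\theta\lambda/20$.

Since $\sum_QY_Q=0$, the random set satisfies $Y_S=\frac12\sum_Q\xi_QY_Q$. The sum in (4) is therefore at least $|Z|/2$, where $Z=\sum_Q\xi_Qa_Q$. Four-wise independence gives $\mathbf EZ^4\le3(\mathbf EZ^2)^2$. By Hölder's inequality, $\mathbf E|Z|\ge(\sum_Qa_Q^2/3)^{1/2}$. This proves (4).

*Case 2: the small pieces have total size at least $1/2$.* Call $t\in[0.1,0.9]$ *good* if $\gamma(t)\le\lambda/100$, and *bad* otherwise. The bad points have measure at most $0.01$.

Take good points $t<t'$ with $t\in A$ and $t'\in\bar A$, and let
$$X=(P(t')\cap A)\cup(P(t)\cap\bar A).$$
Since $P(t)\subseteq X\subseteq P(t')$, both sides of this cut have size at least $0.09$. So $\delta(X)\ge0.09\lambda$.

Every piece lies in $A$ or in $\bar A$. Hence the arcs leaving $X$ fall into three classes:

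- Arcs inside $A$ are counted in $\gamma(t')$.
- All other arcs with tail in $P(t)$ are counted in $\gamma(t)$.
- The remaining arcs go from $A$ to $\bar A$ and have their tail in $P(t')\setminus P(t)$.

The last class thus has capacity at least $0.07\lambda$. Disjoint intervals $(t,t')$ give disjoint classes, and $\delta(A)\le\Lambda=C\alpha\lambda$. So there are at most $15C\alpha$ disjoint such intervals. Consequently, $[0.1,0.9]$ splits into at most $32C\alpha$ intervals $J$, in each of which the good points lie all in $A$ or all in $\bar A$.

On the good points of $J$, the slope of $Y_A$ has constant sign and absolute value at least $r/3$. On the bad points its absolute value is at most $r$. Truncate $Y_A$ to $[-\theta\lambda,\theta\lambda]$ and integrate the derivative over $J$. This gives
$$\frac r3\,\big|\{t\in J\text{ good}:|Y_A(t)|<\theta\lambda\}\big|\le2\theta\lambda+r\,\big|\{t\in J\text{ bad}\}\big|.$$
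Summing over $J$, the good points with $|Y_A|<\theta\lambda$ have measure at most $192C\theta+0.03<0.13$.

Thus $|Y_A|\ge\theta\lambda$ on a set of measure at least $0.66$. At least $0.15$ of this measure lies in small pieces other than $Q^*$. By (5) and (6), the sum in (4) for $S=A$ is at least
$$0.15\,\theta\lambda-2r\big(10^{-4}\sqrt\tau+\tau/4\big)\ge0.1\,\theta\lambda.\qquad■$$

### 4.2 Choosing the sets

We now look for sets whose gain pays for cutting them out. Scale the sizes so that $p(I)=1$. A partition is *$s$-fine* if each part is a single node or has size at most $s$. Let $m$ be least such that $2^{-m}$ is below every positive size.

For $1\le j\le m$ we store a $2^{-j}$-fine partition $\mathcal P_j$ of $I$, with weight $f_j$. Initially it is any partition into single nodes. For $j>m$, the symbol $\mathcal P_j$ means $\mathcal P_m$. We repeat the following round.

**Selecting a scale.** Choose $i\in\{1,\dots,m\}$ maximizing $4^{-i}f_i$, and put $f=f_i$ and $s=2^{-i}$. Then
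$$f_j\le4^{j-i}f\quad\text{for all }j\ge1.\tag{7}$$
If $f=0$, output $\mathcal P_1$. Otherwise refine the trivial partition successively by $\mathcal P_1,\dots,\mathcal P_{i-2}$. The result $\mathcal R$ has weight at most $f/12$.

Call the parts of $\mathcal R$ with more than one node *blocks*. They have size at most $4s$. For a block $B$, let $\Lambda_B$ be the weight of $\mathcal P_{i+8}$ restricted to $B$. By (7), $\sum_B\Lambda_B\le2^{16}f$.

**Splitting the blocks.** If $\Lambda_B=0$, split $B$ by $\mathcal P_{i+8}$. Otherwise start with $B$ as a single part. Repeatedly take a part $U$ with more than one node and $p(U)>s$, and proceed as follows.

- (a) Suppose $U$ has a node $v$ with $p(v)>s/256$. By a minimum cut computation, find $X\subseteq U\setminus\{v\}$ minimizing $\delta_{H[U]}(X)+\delta_{H[U]}(X\cup\{v\})$. If the minimum is less than $\Lambda_B/C$, split $U$ into $X$, $\{v\}$, and the rest, omitting empty parts.
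- (b) If $U$ has no such node, run the procedure of Section 4.1 with $\Lambda_B$ and the restriction of $\mathcal P_{i+8}$. If it returns a cut $X$, split $U$ into $(X,U\setminus X)$.

If $U$ is not split, call both $U$ and $B$ *stuck*, and stop working on $B$.

A block undergoes at most $1024$ splits of type (a). A split of type (b) has weight at most $\Lambda_B/(Cs)$ times the size of its smaller side, and each node is on the smaller side at most twice. So the splits in $B$ have total weight at most $1032\Lambda_B/C$. Over all blocks this is at most $f/8$.

**Ending the round.** Suppose that $\sum_{B\text{ stuck}}\Lambda_B<f/4$. Refining the stuck blocks by $\mathcal P_{i+8}$ then gives an $s$-fine partition of weight at most $f/12+f/8+f/4<f/2$. We store it as $\mathcal P_i$ and begin a new round. Each such round halves a stored weight, so the number of rounds is polynomial in the bit length of $H$.

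Otherwise we finish. We replace each stuck set of type (b) by its partition $\mathcal Q$, refine all other parts by $\mathcal P_{i+8}$, and output the result. Only now do we draw the random sample points. We call all output parts *pieces*. Those not produced by Section 4.1 have only the zero option. Every piece is a proper subset of $I$.

**Lemma 4.2** *The output has span $O(fs)$, and*
$$\mathbf E\sum_Q\min_\psi\mathrm{opt}(H_\psi[Q])\le\mathrm{opt}(H)-\Omega(fs/\alpha).$$

**Proof:** For $f=0$ this follows from (2), so let $f>0$. A forward arc of $\mathcal R$ that is first separated by $\mathcal P_j$ lies in a run of size at most $2^{1-j}$. By (7), these arcs add $O(fs)$ to the span. The arcs inside a block $B$ add $O(\Lambda_Bs)$, by the weight bounds above and Lemma 4.1. This proves the first claim.

Apply (2) to the partition held just before the final refinement. In a stuck set $U$ of type (a), the node $v$ becomes a piece by itself. Restricting an optimal ordering of $H[U]$ to the pieces therefore removes the whole contribution of the interval of $v$, which is at least $p(v)\Lambda_B/(2C)$. In a stuck set of type (b), Lemma 4.1 applies. Either way we gain $\Omega(\Lambda_Bs/\alpha)$. By (2) we lose nothing in the other parts. Finally, $\sum_{B\text{ stuck}}\Lambda_B\ge f/4$. ■

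### 4.3 The recursion

If $I$ has one node or size zero, we return any ordering. Otherwise we compute the pieces and their options.

Each option $\psi$ can be absorbed into $\varphi$. Write $\psi(u,v)$ as a sum of two nonnegative terms, bounded by $3w(u,v)-\varphi(u,v)$ and by $\varphi(v,u)$. Add half of the first to $\varphi(u,v)$, and subtract half of the second from $\varphi(v,u)$. The resulting function $\varphi^\psi$ satisfies
$$0\le\varphi^\psi\le2w,\qquad H(Q,\varphi^\psi)=H_\psi[Q],$$
where we restrict $\varphi^\psi$ to the piece $Q$.

For each piece $Q$ and each of its options, we apply Lemma 3.1 to $(Q,\varphi^\psi)$, solve the resulting subproblems recursively, and concatenate their orderings. Among these orderings of $Q$ we keep the one with the least $C_1(Q,\varphi,\cdot)$. We then concatenate the pieces. The initial call is on all of $D$, with $\varphi=0$.

**Theorem 4.3** *Given an $\alpha$-oracle for the induced subnetworks of the networks $H(I,\varphi)$ that arise, the algorithm runs in polynomial time and returns an ordering of expected cost $O(\alpha)\,\mathrm{opt}(D)$.*

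**Proof:** We show by induction on $|I|$ that
$$\mathbf E\,C_1(I,\varphi,\sigma)\le K\alpha\,\mathrm{opt}(H(I,\varphi))$$
for a large constant $K$. At the initial call the right side is $3K\alpha\,\mathrm{opt}(D)$. In the base cases both sides vanish.

The capacities that define $C_1(I,\varphi,\cdot)$ are nonnegative and at most those of $H$. So the arcs between pieces cost at most the span. For the $j$th piece $Q$, an option $\psi$, and any ordering $\sigma$ of $Q$,
$$C_1(Q,\varphi,\sigma)=C_1(Q,\varphi^\psi,\sigma)+\frac12\sum_{u,v\in Q}\psi(u,v)(x(v)-x(u)).\tag{8}$$
The last sum is at most $p(Q)$ times the value of $\psi$ restricted to $Q$. That value is at most the value of $\psi$ plus the flow entering $Q$.

Suppose $\psi\ne0$ and $Q$ lies in block $B$. Then $\psi$ has value at most $\Lambda_B$. At most $b_{j-1}$ enters $Q$ from earlier pieces. At most $b_j+\Lambda_B$ enters from later pieces, because the flow into the first $j$ pieces exceeds the flow out of them by at most the value of $\psi$. Summed over the pieces, the last term of (8) is therefore at most the span plus $\sum_B4s\Lambda_B$, which is $O(fs)$.

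Lemma 3.1, the induction hypothesis, and Lemma 4.2 now give
$$\begin{aligned}
\mathbf E\,C_1(I,\varphi,\sigma)&\le O(fs)+K\alpha\,\mathbf E\sum_Q\min_\psi\mathrm{opt}(H_\psi[Q])\\
&\le K\alpha\,\mathrm{opt}(H)+O(fs)-K\cdot\Omega(fs)\\
&\le K\alpha\,\mathrm{opt}(H).
\end{aligned}$$

For the running time, we claim that a subproblem on $n$ nodes generates at most $n^4$ calls. If no piece has more than $n/2$ nodes, induction bounds the number by $1+5n(n/2)^3\le n^4$. If one piece has $n-a>n/2$ nodes, it has a single option, and the bound is $1+(n-a)^4+5a^4\le n^4$.

Flows can be chosen integral over a common denominator of their data. Each level of the recursion multiplies that denominator by at most $2Cp(U)^2$, in the unscaled sizes. The depth is at most $n$, so all numbers have polynomial length. ■

## 5 Graphs with Excluded Minors

It remains to construct the oracle. The network of Section 2.3 can have large clique minors even when $G$ is planar, so we work with a weaker condition. Throughout, $h\ge3$.

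**Definition 5.1** *An* $h$-system *consists of nodes $t_1,\dots,t_h$ of positive size and directed paths $P_{ij}$, for $i\ne j$, such that:*

- *$P_{ij}$ starts at $t_i$;*
- *$P_{ij}$ and $P_{ji}$ end at the same node;*
- *$P_{ij}$ and $P_{kl}$ are node-disjoint whenever $k\ne i$ and $(k,l)\ne(j,i)$.*

*A network is* $h$-tame *if it has no $h$-system.*

Tameness passes to induced subnetworks. The next lemma is a version of the argument in [3].

**Lemma 5.2** *(i) An undirected graph containing walks with the three properties above has a $K_h$ minor.*

*(ii) Let $T$ be a node set of positive size. Draw $u,v\in T$ independently, with probabilities proportional to size. Suppose that a randomized rule then produces a directed $u$–$v$ path, or fails. If it fails with probability at most $h^{-4}$, and two independent trials produce intersecting paths with probability at most $h^{-4}$, then the network is not $h$-tame.*

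**Proof:** (i) Let $B_i$ consist of the walks $P_{ij}$ for $j>i$ and, for $j<i$, the part of $P_{ij}$ before its first node on $P_{ji}$. Each such part contains $t_i$, because $P_{ji}$ avoids $P_{il}$ for any third index $l$. The sets $B_i$ are connected, disjoint, and pairwise adjacent.

(ii) Draw nodes $t_i$ and $m_{ij}=m_{ji}$ independently, and apply the rule independently to each pair $(t_i,m_{ij})$. Two paths that are required to be disjoint come from independent trials. We therefore obtain an $h$-system except with probability at most $(h^2+h^4/2)h^{-4}<1$. ■

### 5.1 A coarse decomposition

Give the arcs lengths $d\ge0$, of *volume* $W=\sum c(u,v)d(u,v)$. Call a function $F$ *Lipschitz* if $F(v)\le F(u)+d(u,v)$ on every arc. For $a<a'$, averaging over $t\in[a,a')$ shows that some set $\{F\le t\}$ has cut capacity at most $W/(a'-a)$. This set contains $\{F\le a\}$ and avoids $\{F\ge a'\}$. We call this *cutting along $F$ between $a$ and $a'$*. We can also cut along $F$ when $-F$ is Lipschitz, by putting the high side first.

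**Lemma 5.3** *Let $H$ be $h$-tame with total size at most $1$, and let $R_0>0$. In polynomial time we can find a partition of weight $O(h^4W/R_0)$ in which any part of size greater than $2/3$ has all its pairwise shortest path distances, measured in $H$, at most $4R_0$.*

**Proof:** Let $\eta=h^{-4}/12$. Start with the trivial partition and $R=R_0$. Let $U$ denote the current part of size greater than $2/3$, and stop as soon as there is none. Balls are closed out-balls or in-balls of the shortest path distance in $H[U]$. A round has two steps.

1. While some ball has size at least $\eta$ at radius $1.2R$, and misses size at least $\eta$ of $U$ at radius $1.3R$, cut $U$ between these radii.
2. Let $a^+(z)$ and $a^-(z)$ be the least radii at which the out-ball and the in-ball of $z$ have size at least $\eta$, truncated at $2R$. The functions $-a^+$ and $a^-$ are Lipschitz on $H[U]$. Cut $U$ along both $a^+$ and $a^-$, between $1.1R$ and $1.2R$.

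Suppose that step 2 leaves a part $T\subseteq U$ of size greater than $2/3$. If both functions exceed $1.1R$ on $T$, we begin a new round with $R$ replaced by $1.1R$. Thus, in every round but the first, all balls of radius $R$ have size less than $\eta$.

Otherwise one of the two functions is below $1.2R$ throughout $T$. By step 1, the corresponding ball of radius $1.3R$ around each $z\in T$ misses size less than $\eta$ of $U$. So a random pair from $T$ is joined in $H[U]$ by a path of length at most $1.3R$, except with probability $1.5\eta$.

We claim that this can happen only in the first round. Fix one of these paths, and split its nodes into at most four segments of length at most $R/3$. Suppose the path of a random pair $(u,v)$ meets a segment at $z$. Then $z$ is within $0.65R$ from $u$, or within $0.65R$ to $v$. Hence $u$ is in the radius $R$ in-ball of the last node of the segment, or $v$ is in the radius $R$ out-ball of its first node. After the first round, these events have total probability at most $4\cdot2\cdot1.5\eta=h^{-4}$. This contradicts Lemma 5.2(ii).

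In the first round, averaging gives a node $z\in T$ whose two balls of radius $1.3R$ each miss size at most $\eta$ of $T$. Cut $T$ along the distances from $z$ and to $z$, between $1.3R$ and $2R$, and stop. The inner part has distances at most $4R_0$, and the other parts have size at most $\eta$.

If a later round begins with $R$ above the sum of all arc lengths, then all strong components of $H[U]$ have size less than $\eta$. We separate them at weight zero and stop. So there are polynomially many rounds.

Step 1 cuts at most $1/\eta$ times in total, each time at weight at most $10W/R_0$. The other cuts have weight $O(W/R)$ per round, and these bounds form a geometric series. ■

### 5.2 The Algorithm

A cut of sparsity zero can be found from the strong components, so assume there is none. Scale the total size to $1$. A semimetric $\rho$ has *negative type* if $\sqrt\rho$ is Euclidean. Following [1], we solve this semidefinite program over such semimetrics $\rho$ and real functions $g$:
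$$\begin{aligned}
W=\min\ &\sum_{u,v}c(u,v)\,d(u,v),\qquad\text{where } d(u,v)=\rho(u,v)+g(v)-g(u),\\
\text{s.t. }\ &|g(u)-g(v)|\le\rho(u,v)\quad\text{for all }u,v,\\
&\sum_{u,v}p(u)p(v)\rho(u,v)=1.
\end{aligned}$$
For a cut $X$, take $g=\mathbf 1_{\bar X}/(2p(X)p(\bar X))$ and $\rho(u,v)=|g(u)-g(v)|$. This shows that $W$ is at most twice the minimum sparsity. Any feasible solution within a constant factor of the optimum serves equally well.

The function $d$ obeys the triangle inequality, $0\le d\le2\rho$, and $d(u,v)+d(v,u)=2\rho(u,v)$. The functions $g$, $d(S,\cdot)$, and $-d(\cdot,S)$ are Lipschitz. We use one published result in the rounding.

**Theorem 5.4 (Arora, Rao, and Vazirani [2]; see also [14])** *For every $\beta>0$ there is $\beta'>0$ with the following property. Take $m\ge2$ points, not necessarily distinct, in a semimetric of negative type, with diameter at most $1$ and average distance at least $\beta$. A randomized polynomial time algorithm finds two sets of at least $\beta'm$ points each, at distance at least $\beta'/\sqrt{\log m}$.*

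**Parameters.** Let $\varepsilon=c_0/\sqrt{\log h}$ and $\Phi=K_0W/\varepsilon$, for a small constant $c_0$ and a large constant $K_0\ge2000$. Choose $R_0=\Theta(h^4)$ so that Lemma 5.3 gives weight at most $W$. Set
$$q=\lceil(4R_0+1)/\varepsilon\rceil+1,\qquad k=5qh^4,\qquad M=qk^2.$$
Then $\log M=O(\log h+\log(1/c_0))$. By choosing $c_0$ small, we can make $\varepsilon\sqrt{\log(1000M)}$ smaller than any prescribed constant, for all $h$ at once. We also require $\varepsilon\le1/400$.

The algorithm stops as soon as it sees a cut of sparsity at most $\Phi$. In describing it, we assume that this has not yet happened.

**Preparation.** Suppose a $\rho$-ball of radius $1/8$, with center $z$, has size at least $1/400$. The mean of $\rho(z,\cdot)$ is at least $1/2$. Hence one of $\max\{d(z,\cdot)-\frac14,0\}$ and $\max\{d(\cdot,z)-\frac14,0\}$ has mean at least $1/4$. Both vanish on the ball. Over the level cuts of that function, the capacity integrates to at most $W$, and the size of the smaller side integrates to at least $1/1600$. So one of them has sparsity at most $1600W\le\Phi$. We may therefore assume that there is no such ball.

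Shift $g$ to have median $0$. Cutting along $g$ between $0$ and $\varepsilon$, and between $-\varepsilon$ and $0$, shows that $p\{|g|\ge\varepsilon\}\le2/K_0$. Choose a node $o$ whose mean $\rho$-distance is at most $1$. By Markov's inequality, the set
$$T_0=\{v:|g(v)|\le\varepsilon,\ \rho(o,v)\le1000\}$$
has size at least $0.998$.

**Lemma 5.5** *Suppose the network is $h$-tame, and let $Z$ be a set of at most $M$ nodes. In randomized polynomial time we can find one of the following:*

- *a cut of sparsity at most $\Phi$;*
- *a set $U\subseteq T_0$ with $p(U)\ge0.98$ and, for all $u,v\in U$, a directed $u$–$v$ path of $\rho$-length at most $4R_0+1$ whose nodes are all at $\rho$-distance more than $4\varepsilon$ from $Z$.*

**Proof:** Let $B=\{v\in T_0:\rho(v,Z)\le10\varepsilon\}$.

Suppose first that $p(B)\ge0.01$. Assign each node of $B$ to a nearest $z\in Z$, forming cells $B_z$. Take $\lfloor1000Mp(B_z)\rfloor$ copies of each $z$. There are between $9M$ and $1000M$ copies, and their diameter is at most $2001$. Since $1/10+10\varepsilon\le1/8$, a ball of radius $1/10$ contains at most $2.5M$ copies. Their average distance is thus at least $1/20$.

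After rescaling, Theorem 5.4 gives two sets of copies at distance $\Omega(1/\sqrt{\log(1000M)})$, which is at least $23\varepsilon$ by the choice of $c_0$. Let $S$ and $S'$ be the corresponding unions of cells. Their sizes are bounded below by an absolute constant. Moreover $\rho(S,S')\ge3\varepsilon$, so $d(S,S')\ge\varepsilon$. Cutting along $d(S,\cdot)$ between $0$ and $\varepsilon$ gives sparsity $O(W/\varepsilon)$. This is at most $\Phi$ when $K_0$ is large.

Now suppose that $p(B)<0.01$. Let $Z^-=\{z\in Z:g(z)\le0\}$ and $Z^+=Z\setminus Z^-$. Every $v\in T_0\setminus B$ satisfies $d(Z^-,v)\ge9\varepsilon$ and $d(v,Z^+)\ge9\varepsilon$. For a node within $\rho$-distance $4\varepsilon$ of $Z$, one of these two quantities is at most $8\varepsilon$.

Cut along both functions between $8\varepsilon$ and $9\varepsilon$. We obtain a partition into at most three parts, of weight at most $2W/\varepsilon$. Its middle part contains $T_0\setminus B$ and has no node within $4\varepsilon$ of $Z$. Refine this part by applying Lemma 5.3 to the subnetwork it induces.

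The total weight is now at most $3W/\varepsilon$. Examine all prefixes of this partition. Unless one has sparsity at most $\Phi$, each has size at most $3/K_0$ or at least $1-3/K_0$. Some part therefore has size at least $0.99$, and it lies in the middle part. Let $U$ be its intersection with $T_0$.

Lemma 5.3 supplies paths of $d$-length at most $4R_0$ inside the middle part. The $\rho$-length of a $u$–$v$ path is its $d$-length minus $g(v)-g(u)$, and so is at most $4R_0+2\varepsilon$. ■

**Main loop.** Start with $Z=\emptyset$. For $j=1,\dots,k$, do the following.

1. Apply Lemma 5.5 to obtain a set $U_j$ and paths $P_j(u,v)$.
2. For each node $z$, let $\ell_j(z)$ be the sum of $p(u)p(v)$ over the pairs whose path $P_j(u,v)$ has a node within $\rho$-distance $\varepsilon$ of $z$. Call $z$ *heavy* if $\ell_j(z)\ge1/k$.
3. Add to $Z$ a maximal set of heavy nodes with pairwise $\rho$-distances greater than $3\varepsilon$.

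**Theorem 5.6** *A randomized polynomial time algorithm finds, with high probability, a cut within a factor $O(\sqrt{\log h})$ of the minimum sparsity in any $h$-tame network. It need not be given $h$.*

**Proof:** Each path splits into at most $q$ segments of $\rho$-diameter at most $\varepsilon$. A segment comes within $\varepsilon$ of at most one of the nodes added in a given iteration. The values $\ell_j$ of those nodes thus sum to at most $q$, so there are at most $qk$ of them. Hence $|Z|\le M$ throughout.

Suppose that all $k$ iterations pass without a cut. Once a node $z$ is heavy, it lies within $3\varepsilon$ of $Z$, and no later path comes within $\varepsilon$ of it. Therefore $\sum_j\ell_j(z)\le2$ for every $z$.

Let $T$ be the set of nodes that lie in at least $3k/4$ of the sets $U_j$. By Markov's inequality, $p(T)\ge0.92$. Any $u,v\in T$ lie together in at least $k/2$ of these sets. Choose one such index $j$ uniformly, and use the path $P_j(u,v)$.

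For a random pair from $T$, this path comes within $\varepsilon$ of a fixed node $z$ with probability at most
$$\frac1{p(T)^2}\cdot\frac2k\sum_j\ell_j(z)\le\frac5k.$$
It therefore meets any fixed one of our paths with probability at most $5q/k=h^{-4}$. This contradicts Lemma 5.2(ii). So the algorithm finds a cut of sparsity at most $\Phi=O(\sqrt{\log h})\,W$.

The nodes $t_i$ of a system are distinct, so a network on $n\ge2$ nodes is $(n+1)$-tame. We run the algorithm for every $h$ from $3$ to $n+1$, abandon any run that contradicts tameness, and keep the sparsest cut found. Each run takes polynomial time. Repetition makes the failure probability exponentially small. ■

### 5.3 The three problems

**Proof of Theorem 1.1:** We show that Theorem 5.6 supplies the oracle for Theorem 4.3. For linear arrangement and storage-time product, the underlying graph of every $H(I,\varphi)$ is a subgraph of that of $G$. These networks are $h$-tame by Lemma 5.2(i).

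For interval graphs, the recursion maintains an invariant: if $u^-,u^+\in I$, then the net outflow of $\varphi$ at $u^+$ is at most zero. Indeed, options have zero net outflow at nodes of size zero, and the rerouting in Lemma 3.1 preserves net outflows. Restriction to a set containing both nodes removes only arcs leaving $u^+$, since the only arc of $D$ entering $u^+$ comes from $u^-$.

Consider an induced subnetwork of $H(I,\varphi)$ that contains $u^-$ and $u^+$. By the invariant, the arcs $(v^-,u^+)$ with $v\ne u$ have total capacity at most $\varphi(u^-,u^+)\le1$. Redirect them to end at $u^-$, and do this for every such $u$.

The redirection at $u$ changes the capacity of a cut by at most $1$, and only if the cut separates $u^-$ from $u^+$. In that case the cut contains an arc between these two nodes, of capacity at least $2$, both before and after the redirection. So all cuts are preserved within a factor $3/2$.

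The redirected network is $h$-tame. To see this, project the paths of an $h$-system to walks in $G$. Every path starts at a node of positive size. So if both copies of $u$ are present, a path through $u^+$ also contains $u^-$. Disjoint paths therefore project to disjoint walks, and Lemma 5.2(i) would give a $K_h$ minor in $G$.

In all three cases we have an oracle with $\alpha=O(\sqrt{\log h})$. We amplify it so that all of its polynomially many calls succeed with probability at least $5/6$. Theorem 4.3, Markov's inequality, and the reductions of Section 2 complete the proof. ■

## 6 The Open Storage-Time Product

The open objective charges an arc $(u,v)$ its weight times the total time of the tasks strictly between $u$ and $v$. We follow the method of Janfaza and Qaempanah [9], adding precedence constraints and execution times.

QuickSort on a tournament picks a pivot $z$, puts the nodes $a$ with $a\to z$ before it and the others after it, and recurses. We use two published facts.

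- With uniformly random pivots, the expected distance between $a$ and $b$ in the output is at most $1+|\{z:a\to z\to b\text{ or }b\to z\to a\}|$ [9, Lemma 5].
- Min 2CNF Deletion on $N$ variables has a randomized polynomial time $O(\sqrt{\log N})$-approximation [1]. This extends to weighted and mandatory clauses by the usual scaling: guess the heaviest clause violated by an optimum, round and cap the weights, and duplicate clauses.

**Proof of Theorem 1.2:** Describe a tournament on the tasks by one Boolean variable per pair. For each arc $(u,v)$, require $u\to v$. For each other task $z$, add a mandatory clause forbidding $v\to z\to u$, and a clause of weight $w(u,v)p(z)$ forbidding $u\to z\to v$. Each clause has at most two literals.

A topological ordering satisfies the mandatory clauses, and the weight it violates equals its open cost. We can therefore find a tournament that satisfies the mandatory clauses and violates weight at most $O(\sqrt{\log n})$ times the optimum.

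Run QuickSort on this tournament, choosing pivots with probability proportional to $p$. By the mandatory clauses, no pivot reverses an arc. The output is thus topological.

For the analysis, replace each task $z$ by $p(z)$ transitively ordered copies, and use uniform pivots. Once a copy of $z$ has been a pivot, its remaining copies precede, or follow, all other nodes of their subproblem in the tournament. So the copies stay consecutive and in order, and pivoting on them again separates no other tasks. The tasks are therefore ordered with the same distribution as in our algorithm.

For an arc $(u,v)$, apply the first fact to the last copy of $u$ and the first copy of $v$. The expected time strictly between $u$ and $v$ is at most $p(\{z:u\to z\to v\})$. Summing over the arcs bounds the expected open cost by the violated weight. ■

## 7 Conclusion

We showed that the three ordering problems of Section 2 can be approximated within $O(\sqrt{\log h})$ when $K_h$ is excluded as a minor. The recursion loses only a constant factor, so a better algorithm for directed sparsest cut with node sizes would carry over to all three. A ratio of $o(\sqrt{\log h})$ for all $h$ would give $o(\sqrt{\log n})$ on all graphs.

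We do not know whether the open storage-time product has a ratio depending only on $h$. Our recursion pays for an arc during the execution of its end tasks, while the reduction of Section 6 does not preserve excluded minors.
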